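\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\wand}{\mathrel{-\mkern-6mu*}}
\newcommand{\nil}{\mathbf{nil}}
\newcommand{\emp}{\mathbf{emp}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\false}{\mathbf{false}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\dom}{\mathtt{dom}}
\newcommand{\Rec}{\mathtt{Rec}}
\newcommand{\Pair}{\mathtt{Pair}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{Propositional sequence-heap separation logic\\ is decidable: a proof by counting cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sequence-heap separation logic, a heap cell stores a word of arbitrary length. Cao, Zhang, Jin, Cao and Wang introduced the logic and reduced satisfiability of its propositional fragment to Makanin's theorem on word equations. We give a short proof of their decidability theorem which imports Makanin's theorem and nothing else. A heap is replaced by a matrix that counts its cells. The two separating connectives then become sum and difference of sets of matrices, and these are computed by adding and subtracting intervals. No small model property is needed. We also prove their undecidability theorem for a quantified fragment, over infinitely many locations, by a short reduction from Post's correspondence problem.
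\end{abstract}

\section{Introduction}

Separation logic~\cite{reynolds} describes heaps with two special connectives. The separating conjunction $*$ splits a heap, and the separating implication $\wand$ ranges over its extensions. Sequence-heap separation logic (SeqSL), due to Cao et al.~\cite{cao}, lets each cell hold a sequence and adds variables, concatenation and equality for sequences. Their main theorem says that satisfiability is decidable for the propositional fragment PSeqSL, in which $*$, $\wand$ and negation are nested freely.

Every word equation over two letters is a formula of PSeqSL, so any decision procedure must solve word equations. As in~\cite{cao}, this task is left to Makanin's theorem~\cite{makanin}. What remains to be proved concerns the heap: each $\wand$ quantifies over infinitely many heaps, whose contents are compared with unknown words.

The usual answer is to bound these heaps. One assigns a size to each formula and proves that cutting heaps down to that size preserves truth under all later splittings and extensions. The proof in~\cite{cao} rests on a small model lemma of this kind. It continues with a translation into Boolean combinations of word equations, a reduction of these to one equation, a step that removes the unknown heap, and an isomorphism argument for models.

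We \textbf{count cells exactly} instead. Exact counts add under disjoint union, and every decomposition of the counts of a heap comes from a splitting of that heap. The semantics of a formula can therefore be copied, clause by clause, to matrices of counts. The sets of matrices that arise may be infinite, but they are finite unions of products of intervals, so we can compute with them. There is one induction on formulae, and there is no bound to choose or maintain. The proof works for any fixed sets of locations and values, finite or infinite.

The second result of~\cite{cao} is the undecidability of a quantified fragment. It is argued there by encoding runs of a Minsky machine as linked structures, using infinitely many locations. Under the same assumption, we prove it by storing an unordered set of pairs of words.

Section~II states the two classical theorems that we use, and Section~III recalls the logic. Section~IV proves decidability and Section~V proves undecidability. Section~VI concludes.

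\textbf{Related work.} The small model method for propositional separation logic comes from Yang~\cite{yang} and from Calcagno, Yang and O'Hearn~\cite{cyo}. It also underlies the translation into first-order logic in~\cite{cgh}. The closest general result is that of Reynolds, Iosif, Serban and King~\cite{risk}, who decide quantifier-free separation logic over any decidable quantifier-free data theory, with infinitely many locations. They quote Yang's small model lemma and use it to bound the quantifiers of a translation into second-order logic. They also obtain a complexity bound, which we do not pursue.

A second method, started by Lozes~\cite{lozes}, eliminates $*$ and $\wand$ in favour of test formulae about named cells and heap size. Effective eliminations for cells of fixed width are given in~\cite{eip,dlm}. Our matrices record the same kind of information as test formulae, but two identities on intervals take the place of the elimination. Table~\ref{tab} compares the methods.

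\begin{table}[t]
\centering
\caption{Treatments of the separating connectives}
\label{tab}
\begin{tabular}{ll}
\toprule
Method & What has to be established\\
\midrule
Small models \cite{cao,cyo,cgh,risk} & bounded heaps suffice\\
Test formulae \cite{lozes,eip,dlm} & $*$ and $\wand$ can be eliminated\\
This paper & intervals can be added and subtracted\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. Dal Zilio, Lugiez and Meyssonnier~\cite{count} read spatial composition and its adjunct as arithmetic on vectors of counts, for static ambient logic and with Presburger constraints. Guessing the equalities between shared terms is familiar from the Nelson--Oppen method~\cite{no}. Witnessing a disequation of words by a mismatch is standard~\cite{kmp}. Describing Post's problem by a relation on pairs of words follows Floyd's proof that first-order validity is undecidable (see~\cite{manna}). Our contribution is to combine these ideas into short and complete proofs for SeqSL.

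\section{Preliminaries}

A \emph{word equation} over a finite alphabet $\Sigma$ is an equality between two concatenations of letters and unknowns. A solution assigns words in $\Sigma^*$ to the unknowns so that the two sides agree.

\begin{theorem}[Makanin~\cite{makanin}; see also \cite{diekert,jez}]\label{thm:mak}
Given a finite alphabet and a finite system of word equations over it, one can decide whether the system has a solution.
\end{theorem}

An instance of \emph{Post's correspondence problem} is a list $(u_1,v_1),\dots,(u_n,v_n)$ of pairs of nonempty words over a two-letter alphabet. It \emph{generates} the pairs
\[
(u_{i_1}\cdots u_{i_m},\ v_{i_1}\cdots v_{i_m}),\qquad m\ge 1 .
\]

\begin{theorem}[Post~\cite{post}]\label{thm:post}
It is undecidable whether an instance generates a pair of the form $(w,w)$.
\end{theorem}

\section{Sequence-heap separation logic}

We recall the definitions of~\cite{cao} that the two fragments need.

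\begin{definition}[Model]
Fix countable sets $\Loc$ of locations and $\Val$ of values, and put $A=\Loc\cup\Val$. The elements of $A$ are called letters. They include two distinct reserved letters $\nil$ and $\#$, which are not locations.

An \emph{assignment} $s=(s_x,s_\alpha)$ sends program variables $x,y,\dots$ to $A$ and sequence variables $\alpha,\beta,\dots$ to $A^*$. A \emph{heap} is a finite partial map $h:\Loc\rightharpoonup A^*$, and its \emph{cells} are the pairs $(\ell,h(\ell))$. A model is a pair $(s,h)$.
\end{definition}

Two heaps are disjoint if their domains are. Their union is then written $h\uplus h'$.

\begin{definition}[Terms]
Individual and sequence terms are
\begin{align*}
t_x &::= \nil\mid\#\mid x, &
t &::= \varepsilon\mid t_x\mid\alpha\mid t\circ t .
\end{align*}
The value $s(t)\in A^*$ is obtained by reading $\circ$ as concatenation and letters as words of length one.
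\end{definition}

\begin{definition}[Semantics]
The model $(s,h)$ satisfies
\begin{itemize}
\item $t==t'$ iff $s(t)=s(t')$;
\item $\emp$ iff $h$ has no cell;
\item $x\mapsto t$ iff $h$ consists of the single cell $(s(x),s(t))$;
\item $x\hookrightarrow t$ iff $(s(x),s(t))$ is a cell of $h$;
\item $\psi*\chi$ iff $h=h_1\uplus h_2$ for some heaps with $(s,h_1)\models\psi$ and $(s,h_2)\models\chi$;
\item $\psi\wand\chi$ iff $(s,h\uplus h')\models\chi$ for every heap $h'$ disjoint from $h$ with $(s,h')\models\psi$.
\end{itemize}
Boolean connectives and quantifiers have their classical meaning.
\end{definition}

We treat $t_x=t_x'$ as a special case of $==$, and define $\true,\lnot,\land,\lor$ from $\false$ and $\Rightarrow$. The names of the letters other than $\nil$ and $\#$ play no role. Thus only the cardinalities of $\Loc$ and $A\setminus\Loc$ matter, and these are constants of the logic.

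\section{Decidable fragments}

The main theorem concerns the following fragment, PSeqSL.

\begin{theorem}[{\cite[Theorem 4.1]{cao}}]\label{thm:dec}
Satisfiability is decidable for the formulae
\begin{align*}
\varphi ::={}& t_x=t_x\mid t==t\mid\false\mid\varphi\Rightarrow\varphi\\
&\mid\emp\mid x\mapsto t\mid\varphi*\varphi\mid\varphi\wand\varphi .
\end{align*}
\end{theorem}

Fix a formula $\varphi$. The proof has three steps.
\begin{enumerate}
\item Sort the assignments into finitely many patterns, and decide which patterns occur.
\item For each such pattern, describe the heaps satisfying $\varphi$ by a set of matrices.
\item Compute that set.
\end{enumerate}

\subsection{Patterns}

Let $X$ be the set of program variables of $\varphi$. Let $T$ consist of $X$ and all arguments of atomic subformulae of $\varphi$.

\begin{definition}[Pattern]
A \emph{pattern} is an equivalence relation $\approx$ on $T$ together with a subset $L\subseteq X$. An assignment $s$ \emph{realizes} it if, for all $t,t'\in T$ and $x\in X$,
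\begin{equation}\label{eq:real}
\begin{aligned}
s(t)=s(t')&\iff t\approx t',\\
s(x)\in\Loc&\iff x\in L .
\end{aligned}
\end{equation}
\end{definition}

There are finitely many patterns, and every assignment realizes one of them.

\begin{lemma}\label{lem:pat}
One can decide whether a pattern is realized by some assignment.
\end{lemma}

\begin{proof}
Two words $u,v$ differ if and only if
\[
ua=pbq\quad\text{and}\quad va=pb'r
\]
for some words $p,q,r$ and letters $a,b,b'$ with $b\ne b'$. Indeed, these equations exclude $u=v$. Conversely, if one word is a proper prefix of the other, choose $a$ different from the next letter of the longer word. If neither is a prefix of the other, any $a$ will do.

Using fresh variables for each disequation, we thus turn~\eqref{eq:real} into a system of equations between terms, with side conditions $y\neq z$, $x\in\Loc$ and $x\notin\Loc$ on its program variables. Let $k$ be the number of these variables.

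A permutation of $A$ that preserves $\Loc$ and fixes $\nil$ and $\#$ maps solutions to solutions. So it suffices to try, as values of the program variables, $\nil$, $\#$, the first $k$ locations and the first $k$ other letters (all of them, where there are fewer). Each choice that meets the side conditions leaves a system of word equations. If that system has a solution over $A$, then erasing all letters outside the finite list above gives a solution over that list. Theorem~\ref{thm:mak} now applies.
\end{proof}

\subsection{Counting cells}

Let $s$ realize the pattern $(\approx,L)$, and write $[t]$ for the class of $t$. We take row and column indices
\[
I=\{[x]: x\in L\}\cup\{0\},\qquad J=\{[t]:t\in T\}\cup\{0\}.
\]
Partition $\Loc$ into the singletons $P_{[x]}=\{s(x)\}$, for $x\in L$, and the remainder $P_0$. Partition $A^*$ into the singletons $W_{[t]}=\{s(t)\}$, for $t\in T$, and the remainder $W_0$. Every $W_j$ is nonempty, since $A^*$ is infinite. All matrices below lie in $\N^{I\times J}$.

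\begin{definition}[Count matrix]
For a heap $h$, let $c(h)_{ij}$ be the number of cells of $h$ in $P_i\times W_j$. Put
\[
H=\Bigl\{M : \sum_{j\in J}M_{ij}\le |P_i|\ \text{ for all } i\in I\Bigr\}.
\]
\end{definition}

We have $|P_i|=1$ for $i\neq0$, and $|P_0|=|\Loc|-(|I|-1)$, which may be $\infty$. Hence $H$ depends only on the pattern.

Clearly $c(h)\in H$ and $c(h\uplus h')=c(h)+c(h')$. There are two converses.

\smallskip
\noindent\textbf{Splitting.} \emph{If $c(h)=M+N$, then $h=h_1\uplus h_2$ with $c(h_1)=M$ and $c(h_2)=N$.} For each $i,j$, put $M_{ij}$ of the cells in $P_i\times W_j$ into $h_1$ and the others into $h_2$.

\smallskip
\noindent\textbf{Extension.} \emph{If $c(h)+N\in H$, then $N=c(h')$ for some $h'$ disjoint from $h$.} Each $P_i$ has at least $\sum_j N_{ij}$ locations outside $\dom(h)$. For each $j$ in turn, fill $N_{ij}$ unused ones with a word from $W_j$.

\smallskip
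For sets $U,V$ of matrices, write
\begin{align*}
U+V&=\{M+N: M\in U,\ N\in V\},\\
U-V&=\{M: M+N\in U\text{ for some }N\in V\}.
\end{align*}
Let $E_{ij}$ be the matrix with $1$ at $(i,j)$ and $0$ elsewhere.

\begin{definition}[Matrices of a formula]\label{def:S}
For the subformulae of $\varphi$, define subsets of $H$ by
\begin{align*}
S(\false)&=\varnothing,\\
S(t==t')&=H\text{ if }t\approx t',\text{ else }\varnothing,\\
S(\emp)&=\{\mathbf 0\},\\
S(x\mapsto t)&=\{E_{[x][t]}\}\text{ if }x\in L,\text{ else }\varnothing,\\
S(\psi\Rightarrow\chi)&=(H\setminus S(\psi))\cup S(\chi),\\
S(\psi*\chi)&=H\cap(S(\psi)+S(\chi)),\\
S(\psi\wand\chi)&=H\setminus\bigl((H\setminus S(\chi))-S(\psi)\bigr).
\end{align*}
\end{definition}

These sets also depend only on the pattern, and not on $s$.

\begin{lemma}\label{lem:count}
For every subformula $\theta$ of $\varphi$ and every heap $h$,
\[
(s,h)\models\theta\iff c(h)\in S(\theta).
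\]
\end{lemma}

\begin{proof}
We use induction on $\theta$. The cases $\false$, $==$, $\emp$ and $\Rightarrow$ are immediate. Consider $x\mapsto t$. If $x\notin L$, both sides fail. If $x\in L$, both sides say that $h$ consists of the unique element of $P_{[x]}\times W_{[t]}$.

By induction, $\psi*\chi$ holds in $h$ iff $h=h_1\uplus h_2$ with $c(h_1)\in S(\psi)$ and $c(h_2)\in S(\chi)$. By additivity and Splitting, this is equivalent to $c(h)\in S(\psi)+S(\chi)$.

By induction and additivity, $\psi\wand\chi$ fails in $h$ iff some $h'$ disjoint from $h$ has
\[
c(h')\in S(\psi)\quad\text{and}\quad c(h)+c(h')\in H\setminus S(\chi).
\]
By Extension, this holds iff some $N\in S(\psi)$ has $c(h)+N\in H\setminus S(\chi)$. That is the condition $c(h)\in(H\setminus S(\chi))-S(\psi)$.
\end{proof}

\subsection{Computing with boxes}

A \emph{box} in $\N^d$ is a product of $d$ intervals $[a,b]=\{n\in\N: a\le n\le b\}$, where $a\in\N$ and $a\le b\le\infty$. A finite union of boxes is represented by the list of its boxes. It is empty exactly when the list is empty.

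\begin{lemma}\label{lem:box}
Finite unions of boxes are effectively closed under union, intersection, complement, $+$ and $-$.
\end{lemma}

\begin{proof}
Union is trivial. The operations $\cap$, $+$ and $-$ distribute over unions in both arguments, and they act on boxes coordinate by coordinate. In one coordinate, an intersection of intervals is an interval or is empty, and
\begin{align*}
[a,b]+[a',b']&=[a+a',\ b+b'],\\
[a,b]-[a',b']&=[\max(0,a-b'),\ b-a'].
\end{align*}
The last set is empty if $b<a'$. Products with an empty factor are discarded. Finally, the complement of a box is a union of at most $2d$ boxes, in each of which one coordinate is too small or too large. The complement of a union is the intersection of the complements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Extension of the empty heap shows that every matrix in $H$ is the count matrix of a heap. So, by Lemma~\ref{lem:count}, $\varphi$ is satisfiable iff $S(\varphi)\ne\varnothing$ for some realized pattern. Lemma~\ref{lem:pat} lists the realized patterns. For each of them, $H$ is an explicit finite union of boxes, because its rows range independently over finite sets or over all of $\N^J$. Definition~\ref{def:S} and Lemma~\ref{lem:box} then compute $S(\varphi)$, and we test it for emptiness.
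\end{proof}

\begin{example}
Let $t=\alpha\circ\nil$ and $t'=\#\circ\alpha$, and consider
\[
\varphi=\emp\land\lnot\bigl((x\mapsto t)\wand\lnot(x\mapsto t')\bigr).
\]
If $x\notin L$, then $S(\varphi)=\varnothing$. If $x\in L$, then
\[
S(\varphi)=\{\mathbf 0\}\cap\bigl(\{E_{[x][t']}\}-\{E_{[x][t]}\}\bigr),
\]
which is nonempty iff $t\approx t'$. No assignment realizes such a pattern, since $s(t')$ contains one more $\#$ than $s(t)$. Hence $\varphi$ is unsatisfiable.
\end{example}

Write $\forall_x^*$ and $\exists_x^*$ for possibly empty blocks of quantifiers over program variables, and $\forall_\alpha^*$ and $\exists_\alpha^*$ for such blocks over sequence variables. Applying Theorem~\ref{thm:dec} to $\varphi$ and to $\lnot\varphi$ gives the following.

\begin{corollary}
For $\varphi$ in PSeqSL, satisfiability of $\exists_x^*\exists_\alpha^*.\varphi$ and validity of $\forall_x^*\forall_\alpha^*.\varphi$ are decidable.
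\end{corollary}

Corollary~4.2 of~\cite{cao} also asserts that \emph{satisfiability} of $\forall_x^*\forall_\alpha^*.\varphi$ is decidable. This does not follow by negation, because the heap remains existentially quantified, and we do not claim it. Compare the undecidability of the prefix $\exists^*\forall^*$ for cells with two fields~\cite{eip}.

\section{Undecidable fragments}

In this section $\Loc$ is infinite, as the reduction in~\cite{cao} also requires.

\begin{theorem}[{\cite[Theorem 5.1]{cao}}]\label{thm:und}
Let $\Loc$ be infinite. Satisfiability is undecidable for sentences of the form
\[
(\forall_x^*\forall_\alpha^*.\,\psi)\land(\forall_x^*\exists_x^*\exists_\alpha^*.\,\psi'),
\]
where $\psi$ and $\psi'$ are built from $t_x=t_x$, $t==t$, $x\hookrightarrow t$, $\false$ and $\emp$ by $\Rightarrow$ and $*$. This holds even when the first conjunct is $\true$ and $\psi'$ uses neither $*$ nor $\emp$.
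\end{theorem}

We store a pair of words in three cells. Two cells hold the words. The third, a \emph{record}, holds its own address followed by the addresses of the other two:
\begin{align*}
\Rec(x,y,z)&\triangleq x\hookrightarrow x\circ y\circ z,\\
\Pair(\alpha,\beta)&\triangleq\exists x\exists y\exists z.\ \Rec(x,y,z)\\
&\hspace{5em}\land y\hookrightarrow\alpha\land z\hookrightarrow\beta .
\end{align*}
A pair of words is \emph{recorded} in a heap if it satisfies $\Pair$ there.

\begin{proof}[Proof of Theorem~\ref{thm:und}]
Take an instance $(u_i,v_i)_{1\le i\le n}$ of Post's problem over $\{\nil,\#\}$. Let $\Phi=\Phi_1\land\Phi_2$, where
\begin{align*}
\Phi_1\triangleq{}&\exists\gamma.\ \Pair(\gamma,\gamma),\\
\Phi_2\triangleq{}&\forall x\forall y\forall z.\ \Rec(x,y,z)\Rightarrow\exists\alpha\exists\beta.\\
&\quad\Bigl(\bigl(\alpha\circ\beta==\varepsilon\lor\Pair(\alpha,\beta)\bigr)\\
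&\qquad\land\bigvee_{i=1}^n(y\hookrightarrow\alpha\circ u_i\land z\hookrightarrow\beta\circ v_i)\Bigr).
\end{align*}
All existential quantifiers occur positively. Rename the bound variables apart, move $\Phi_1$ under $\forall x\forall y\forall z$, and pull the existential quantifiers out to just after this block. The result is an equivalent sentence $\forall_x^*\exists_x^*\exists_\alpha^*.\psi'$ of the required kind. By Theorem~\ref{thm:post}, it suffices to show that $\Phi$ is satisfiable iff the instance generates a pair $(w,w)$.

Suppose that a heap satisfies $\Phi$. By $\Phi_2$, every recorded pair has the form $(pu_i,qv_i)$, where $(p,q)$ is either $(\varepsilon,\varepsilon)$ or a recorded pair of smaller total length. By induction on total length, every recorded pair is generated. By $\Phi_1$, some pair $(w,w)$ is recorded.

Conversely, suppose that $u_{i_1}\cdots u_{i_m}=v_{i_1}\cdots v_{i_m}$ with $m\ge1$. Choose $3m$ distinct locations $a_j,b_j,c_j$, for $1\le j\le m$, and define a heap on them by
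\begin{gather*}
h(a_j)=a_jb_jc_j,\\
h(b_j)=u_{i_1}\cdots u_{i_j},\qquad h(c_j)=v_{i_1}\cdots v_{i_j}.
\end{gather*}
The words $h(b_j)$ and $h(c_j)$ contain no location, so $\Rec$ holds exactly of the triples $(a_j,b_j,c_j)$. The last triple witnesses $\Phi_1$. To verify $\Phi_2$ at the $j$th triple, take $i=i_j$, $\alpha=u_{i_1}\cdots u_{i_{j-1}}$ and $\beta=v_{i_1}\cdots v_{i_{j-1}}$. These two words are empty if $j=1$, and otherwise they are recorded at $a_{j-1}$.
\end{proof}

Records have a fixed length so that the premise of $\Phi_2$ needs no sequence variable. An existentially quantified sequence variable in a points-to premise could be given a value longer than every stored word, which would make the implication vacuous. This happens in the transition formula $\varPhi_3$ as printed in the appendix of~\cite{cao}. The proof above avoids that defect.

\section{Conclusion}

A propositional formula depends on an assignment only through its pattern, and on a heap only through its count matrix. Makanin's theorem determines which patterns occur, and interval arithmetic determines which matrices satisfy the formula. With the prefix $\forall_x^*\exists_x^*\exists_\alpha^*$ and infinitely many locations, a formula can instead require every recorded pair of words to have a derivation, and this expresses Post's correspondence problem.

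\begin{thebibliography}{99}

\bibitem{reynolds} J.~C. Reynolds, ``Separation logic: A logic for shared mutable data structures,'' in \emph{Proc. LICS}, 2002.

\bibitem{cao} T.~Cao, B.~Zhang, Z.~Jin, Y.~Cao, and H.~Wang, ``A separation logic for sequences in pointer programs and its decidability,'' arXiv:2301.06237, 2023.

\bibitem{makanin} G.~S. Makanin, ``The problem of solvability of equations in a free semigroup,'' \emph{Mat. Sbornik}, vol.~103, no.~2, pp.~147--236, 1977.

\bibitem{yang} H.~Yang, ``Local reasoning for stateful programs,'' Ph.D. thesis, University of Illinois at Urbana-Champaign, 2001.

\bibitem{cyo} C.~Calcagno, H.~Yang, and P.~W. O'Hearn, ``Computability and complexity results for a spatial assertion language for data structures,'' in \emph{Proc. FSTTCS}, 2001.

\bibitem{cgh} C.~Calcagno, P.~Gardner, and M.~Hague, ``From separation logic to first-order logic,'' in \emph{Proc. FoSSaCS}, 2005.

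\bibitem{risk} A.~Reynolds, R.~Iosif, C.~Serban, and T.~King, ``A decision procedure for separation logic in SMT,'' in \emph{Proc. ATVA}, 2016. arXiv:1603.06844.

\bibitem{lozes} \'E.~Lozes, ``Comparing the expressive power of separation logic and classical logic,'' SPACE workshop, 2004.

\bibitem{eip} M.~Echenim, R.~Iosif, and N.~Peltier, ``On the expressive completeness of Bernays-Sch\"onfinkel-Ramsey separation logic,'' arXiv:1802.00195, 2018.

\bibitem{dlm} S.~Demri, \'E.~Lozes, and A.~Mansutti, ``A complete axiomatisation for quantifier-free separation logic,'' \emph{Log. Methods Comput. Sci.}, vol.~17, no.~3, 2021. arXiv:2006.05156.

\bibitem{count} S.~Dal Zilio, D.~Lugiez, and C.~Meyssonnier, ``A logic you can count on,'' in \emph{Proc. POPL}, 2004. Also INRIA Research Report 5022, 2003.

\bibitem{no} G.~Nelson and D.~C. Oppen, ``Simplification by cooperating decision procedures,'' \emph{ACM Trans. Program. Lang. Syst.}, vol.~1, no.~2, pp.~245--257, 1979.

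\bibitem{kmp} J.~Karhum\"aki, F.~Mignosi, and W.~Plandowski, ``The expressibility of languages and relations by word equations,'' \emph{J. ACM}, vol.~47, no.~3, pp.~483--505, 2000.

\bibitem{manna} Z.~Manna, \emph{Mathematical Theory of Computation}. McGraw-Hill, 1974.

\bibitem{diekert} V.~Diekert, ``Makanin's algorithm,'' in M.~Lothaire, \emph{Algebraic Combinatorics on Words}. Cambridge University Press, 2002, ch.~12.

\bibitem{jez} A.~Je\.z, ``Recompression: A simple and powerful technique for word equations,'' \emph{J. ACM}, vol.~63, no.~1, 2016.

\bibitem{post} E.~L. Post, ``A variant of a recursively unsolvable problem,'' \emph{Bull. Amer. Math. Soc.}, vol.~52, pp.~264--268, 1946.

\end{thebibliography}

\end{document}
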